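# Minimax Regret Treatment Choice with Missing Outcome Data in a Finite Population

Claude

*Autonomous unpublished manuscript*

## Abstract

Stoye (2007) showed that if outcomes are sampled i.i.d. from an observable fraction $p<1$ of a population, then a finite sample supports exactly the same minimax regret, $(1-p)/2$, as an infinite one. This paper asks how much of that result survives in a finite population with fixed potential outcomes, $N$ of whose members can be experimented on. All designs, including adaptive ones, are allowed. Let $\lambda=p/(1-p)$. There are three main results. (i) With outcomes in $[0,1]$, the value $(1-p)/2$ is attainable if and only if $p\le 1/2$, however large the population. (ii) With such outcomes, as $\lambda\to\infty$ and $N/\lambda^2\to\infty$, the smallest relative excess over this value is $\exp\{-(\pi/2+o(1))N/\lambda^2\}$. (iii) With outcomes on $L+1$ equally spaced levels, the value becomes attainable at $N\sim(4/\pi)\lambda^2\log(L\lambda)$ as $\lambda\to\infty$. The corresponding i.i.d. threshold is $(\pi/2)\lambda^2$.

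**Keywords.** Minimax regret, missing data, finite population, partial identification, experimental design, lower bounds.

## 1 Introduction

A planner must choose one of two treatments for a given list of units, say the schools of a state. Some of the units volunteer for a trial. The others cannot be observed and may respond in any way at all. The planner can try each volunteer on one treatment, but not on both. If she knew both potential outcomes of every volunteer, her minimax regret would be $(1-p)/2$, where $p$ is the share of volunteers. I call this number the *floor* and ask whether an experiment can reach it.

Under i.i.d. sampling, the answer is yes. Manski (2007) reached the floor for $p\le1/2$. Stoye (2007) reached it for every $p<1$, with a sample size that is asymptotic to $(\pi/2)\lambda^2$ as $\lambda=p/(1-p)\to\infty$. Later work found the same phenomenon in experiments of limited validity (Stoye 2012), in Gaussian models with known covariance (Yata 2021; Montiel Olea, Qiu, and Stoye 2026a), and in local limits of i.i.d. models (Montiel Olea, Qiu, and Stoye 2026b).

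I show that Manski's result carries over to finite populations and that Stoye's does not, and I quantify the failure.

- If outcomes range over $[0,1]$ and $p>1/2$, then no design and no treatment rule reaches the floor in any finite population.
- If there are $N\to\infty$ volunteers and $N/\lambda^2$ stays bounded, then the floor is missed by a nonvanishing fraction, even for binary outcomes. This is the scale on which the i.i.d. threshold lies.
- If outcomes range over $[0,1]$ and both $\lambda$ and $N/\lambda^2$ diverge, then the fraction by which the floor is missed is $\exp\{-(\pi/2+o(1))N/\lambda^2\}$.
- For binary outcomes and $\lambda\to\infty$, the floor becomes attainable at $N\sim(4/\pi)\lambda^2\log\lambda$. Mixtures of the two rules in Stoye (2007), applied to a coin-toss experiment on all volunteers, need at least $(2-o(1))\lambda^2\log\lambda$ volunteers.

The reason is as follows. To reach the floor, the probability of choosing a treatment must respond to a small treatment effect at one specific rate. Under i.i.d. sampling, Stoye's score has known variance at a zero effect, so one tuning parameter suffices to produce that rate. In a finite population, the randomization variance depends on how the two potential outcomes of a unit are paired, which is never observed (Neyman 1923). A single bounded rule must then have nearly the right slope at all noise levels at once.

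The closest work on finite populations is by Hull (2026) and by Sudijono, Dobriban, and Tchetgen Tchetgen (2026). They find minimax designs and estimators for the average treatment effect under squared loss, without missing data. My lower bounds start from the three-type priors and the binomial experiment that they use. In their problem, binary and $[0,1]$-valued outcomes give the same minimax value. Here they need not. To my knowledge, the attainability of the floor in a finite population has not been studied before.

Section 2.1 describes the model. Section 2.2 constructs treatment rules and section 2.3 provides lower bounds. Sections 2.4 and 2.5 combine them into the main results. Section 3 lists open questions, and the proofs are in the appendix.

## 2 Analysis of the Finite Population Problem

### 2.1 Setup and Notation

There are $N\ge1$ volunteers, indexed by $i\le N$, and $M\ge1$ unobservable units. Write

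$$p\equiv\frac{N}{N+M},\qquad \lambda\equiv\frac NM=\frac p{1-p},\qquad \kappa\equiv\frac{M^2}{N}=\frac{N}{\lambda^2}.$$

Each unit has fixed potential outcomes $(y_{i0},y_{i1})\in\mathcal Y_L^2$. Here $\mathcal Y_L\equiv\{0,1/L,\dots,1\}$ for a positive integer $L$, and $\mathcal Y_\infty\equiv[0,1]$. Thus $L=1$ means binary outcomes. A *state* $y$ lists the volunteers' potential outcomes.

A *procedure* enrolls volunteers one at a time, each at most once. It assigns a treatment $T_i\in\{0,1\}$ and observes $y_{iT_i}$. Whom to enroll, what to assign, and when to stop may depend measurably on past observations and on a random seed. At the end, the procedure announces the probability $\delta\in[0,1]$ with which the entire population receives treatment 1. Regret is the better treatment's mean outcome over all $N+M$ units, less the expected mean outcome under the procedure.

Define

$$u(y)\equiv\frac1M\sum_{i\le N}(y_{i1}-y_{i0}),\qquad F(y)\equiv2\,\mathbb E_y\delta-1 .$$

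The total effect among unobservable units lies in $[-M,M]$, and both endpoints are possible. Maximizing over it, regret in state $y$ is $\frac{1-p}{2}R(y)$, where

$$
\begin{aligned}
R&\equiv\max\{(1+u)(1-F),\ (1-u)(1+F)\}\\
&=1-u^2+\max\{(1+u)(u-F),\ (1-u)(F-u)\}.
\end{aligned}\tag{1}
$$

Let $\operatorname{clip}(x)$ be the projection of $x$ onto $[-1,1]$. A planner who knew $y$ could guarantee $R\le1$ by choosing $F=\operatorname{clip}(u)$, and $R\ge1$ whenever $u=0$. So the floor is indeed $(1-p)/2$.

The *excess* of a procedure is $\sup_yR(y)-1$. Let $X_L=X_L(N,M)\ge0$ be its infimum over all procedures. The minimax regret value is then

$$\frac{1-p}{2}\,(1+X_L).$$

Two comments on this setup may help.

- Lower bounds on $X_L$ apply to every sample size up to $N$ and to every design. The procedures that I construct enroll all volunteers.
- Nothing below contradicts Stoye (2007), whose model is the limit as $N\to\infty$ with $p$ and the sample size $n$ held fixed. Sampling with and without replacement differ by at most $n^2/(2N)$ in total variation. His rule, applied to a random sample of $n$ volunteers, therefore has regret at most $n^2/(2N)$ above his value.

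Throughout, $S_j$ is a sum of $j$ independent fair signs. Asymptotic statements refer to arbitrary sequences of triples $(N,M,L)$.

### 2.2 Treatment Rules

The *coin-toss design* enrolls all volunteers and assigns treatments by independent fair coins. Put $\xi_i\equiv2T_i-1$ and define the score

$$I\equiv\sum_{i\le N}\xi_i(2y_{iT_i}-1)=Mu+\sum_{i\le N}b_i\xi_i,\qquad b_i\equiv y_{i0}+y_{i1}-1\in[-1,1].\tag{2}$$

For binary outcomes this is the score of Stoye (2007, 2009). The rule in Stoye (2007) is a mixture of

$$\delta_1\equiv\frac{1+\operatorname{sign}(I)}2\qquad\text{and}\qquad\delta_4\equiv\frac{1+\operatorname{clip}(I/M)}2 .$$

The case $p\le1/2$ needs no new idea. The argument of Manski (2007) and Stoye (2007, lemma 2) applies.

**Lemma 1** *If $p\le1/2$, then the coin-toss design with $\delta_4$ has excess zero.*

For $p>1/2$, truncation makes $\delta_4$ too flat on average. Stoye's remedy, mixing with $\delta_1$, adds one jump at $I=0$. I instead add a signed measure of small jumps and smooth the result.

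**Definition 1** *Let $\eta\in(0,1/10]$, and let $\rho$ be a signed measure on $[0,1-2\eta]$ of total variation at most $\eta$. The corrected rule is*

$$\delta_\rho\equiv\frac12+\frac12\,\phi\Big(\frac IM+\sqrt{\eta/\kappa}\;Z\Big),$$

$$\phi(x)\equiv\operatorname{clip}(x)+\operatorname{sign}(x)\int\mathbb I\{z<|x|<1-\eta\}\,d\rho(z),$$

*where $Z$ is an independent standard normal variable.*

The bound on total variation ensures that $|\phi|\le1$.

**Lemma 2** *Fix $\eta\in(0,1/10]$ and let $\lambda,\kappa\to\infty$. There are measures $\rho$ and numbers*

$$\tau=\exp\{-(c_\eta-o(1))\kappa\},\qquad c_\eta\equiv\Big(\frac\pi2-\eta\Big)\frac{(1-2\eta)^2}{2(1+\eta)},$$

*such that eventually the coin-toss design with $\delta_\rho$ satisfies*

$$R(y)\le1+\max\{0,\ 6\tau|u|-u^2/2\}$$

*in every state with outcomes in $[0,1]$.*

Note that $c_\eta\to\pi/4$ as $\eta\to0$. The rule can exceed the floor only where $0<|u|<12\tau$. On a coarse enough outcome grid, no such state exists.

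### 2.3 Lower Bounds

The next quantity measures how well one bounded function can have the required slope at every noise level.

**Definition 2** *Let*

$$\varepsilon(N,M)\equiv\min_\varphi\ \max_j\ \big|M\,\mathbb E\varphi(1+S_j)-1\big|,$$

*where $\varphi$ ranges over odd functions from $\{-N,-N+2,\dots,N\}$ to $[-1,1]$, and $j$ ranges over the nonnegative integers among $N-1,N-3,\dots$.*

**Lemma 3** *Let $N>M$.*

*(i) Let $\beta\in(0,1]$, with $\beta\ge4/(LM)$ if $L$ is finite. Suppose that $\varepsilon(N-d+1,M)\ge\beta$ for all integers $1\le d\le\max\{1,M\beta/4\}$. Then $X_L\ge\beta^2/32$.*

*(ii) $X_L\ge\big(1-(M+1)/\sqrt N\big)/M$.*

**Lemma 4**

*(i) If $N>M$, then $\varepsilon(N,M)\ge(1+\sqrt2)^{-M-1}$.*

*(ii) If $\lambda,\kappa\to\infty$, then $\varepsilon(N,M)\ge\exp\{-(\pi/4+o(1))\kappa\}$.*

*(iii) If $N\to\infty$ and $\kappa$ stays bounded, then $\liminf\varepsilon(N,M)>0$.*

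The constant $\pi/4$ in part (ii) matches the one in lemma 2.

### 2.4 Value Function

The first main result is not asymptotic.

**Theorem 5** *Let outcomes range over $[0,1]$. The minimax regret value equals $(1-p)/2$ if and only if $p\le1/2$. If $p>1/2$, then $X_\infty\ge6^{-M}/200$.*

Thus Manski's condition, which Stoye (2007) removed in the i.i.d. model, is necessary in every finite population with continuous outcomes.

The theorem also limits Schlag's (2006) binary randomization, which in the i.i.d. model extends solutions from binary to bounded outcomes without loss. Take $N=3$, $M=2$, binary outcomes, and the coin-toss design with $\delta_1$. Then $F=0$ at $u=0$, $F\ge1/2$ at $u=1/2$, and $F=1$ at $u\ge1$, with symmetric values for $u<0$. By (1), $X_1=0$. Yet $X_\infty>0$.

The second main result gives the size of the excess.

**Theorem 6** *Let $\lambda,\kappa\to\infty$.*

*(i) If $L=\infty$, or more generally if $\limsup\kappa/\log(LM)<4/\pi$, then*

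$$X_L=\exp\Big\{-\Big(\frac\pi2+o(1)\Big)\kappa\Big\}.$$

*(ii) If $\liminf\kappa/\log(LM)>4/\pi$, then $X_L=0$ eventually.*

*The rate in (i) and the value in (ii) are attained by the coin-toss design with corrected rules that do not depend on $L$.*

So discrete and continuous outcomes share the same exponent until the excess has fallen to roughly $(LM)^{-2}$. At that point the excess for discrete outcomes vanishes. If $\kappa$ does not diverge, then discreteness does not bring the floor within reach.

**Proposition 7** *If $N\to\infty$ and $\kappa$ stays bounded, then $\liminf X_L>0$.*

### 2.5 The Required Number of Volunteers

In Stoye (2007, theorem 4 and proposition 5), an i.i.d. sample of odd size $n$ reaches the floor once $\mathbb E|S_n|\ge\lambda$. This gives $n\sim(\pi/2)\lambda^2$, regardless of $L$. The finite population counterpart is as follows.

**Corollary 8** *For every $\gamma\in(0,1)$ there is a $\lambda_0$ such that, for all $(N,M)$ with $\lambda\ge\lambda_0$ and all finite $L$,*

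$$
\begin{aligned}
X_L=0\quad&\text{if}\quad N\ge(1+\gamma)\,\tfrac4\pi\,\lambda^2\log(L\lambda),\\
X_L>0\quad&\text{if}\quad N\le(1-\gamma)\,\tfrac4\pi\,\lambda^2\log(L\lambda).
\end{aligned}
$$

Retuning Stoye's mixing weight does not achieve this threshold.

**Proposition 9** *Consider binary outcomes, the coin-toss design, and $N>M\ge3$.*

*(i) The maximal regret of $\delta_1$ is at least $(1-p)(1-2/M)$.*

*(ii) If $\lambda\to\infty$ and some mixture of $\delta_1$ and $\delta_4$ has excess zero, then $N\ge(2-o(1))\lambda^2\log\lambda$.*

At Stoye's threshold, $\delta_1$ attains the floor in the i.i.d. model. By part (i), its regret is about twice the floor or more if those subjects make up the whole pool of volunteers and $M$ is large.

## 3 Summary and Outlook

Whether data can exactly reach the minimax regret floor depends on the sampling model. In a finite population with continuous outcomes, they can do so only if at least half of the population is unobservable. With outcomes on a grid and $p\to1$, the required number of subjects exceeds the i.i.d. figure by a logarithmic factor, whose constant was determined. The relative loss is bounded away from zero when $N$ is of order $\lambda^2$, but it falls quickly for larger $N$.

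Several questions remain. The constants $\pi/2$ and $4/\pi$ are established only as $p\to1$, and I do not know the exponent for fixed $p$. Proposition 7 does not identify the limiting value for fixed $\kappa$. The measure $\rho$ comes from a minimax theorem, and a closed form would be useful. Finally, one could cap the sample size below $N$ and trace the transition from the present results to Stoye's.

## A Proofs

**Preliminaries** I use Hoeffding's inequality and three further standard facts.

- *Moderate deviations* (Dembo and Zeitouni 1998, section 3.7). If $x/\sqrt n\to\infty$ and $x/n\to0$, then $\log\Pr(S_n\ge x)\sim-x^2/(2n)$.
- *Extended maximum principle* (Ransford 1995, section 3.6). Suppose a subharmonic function on a bounded plane domain is bounded above, and its upper limit is at most $C$ at all boundary points but one. Then it is at most $C$ throughout.
- *Minimax theorem* (Sion 1958). Consider a function on a product of two convex sets that is affine and continuous in each argument. If the first set is compact, then the minimum over the first and the supremum over the second can be interchanged.

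On $\mathbb C\setminus[-1,1]$ define, with principal branches,

$$g(w)\equiv w\sqrt{1-w^{-2}}+\arcsin(1/w),\qquad\text{so that}\qquad g'(w)=\sqrt{1-w^{-2}}.$$

This function has the following properties.

- **(G1)** It increases strictly on $(1,\infty)$, with $g(1+)=\pi/2$ and $g'(1+)=0$.
- **(G2)** Its real part is bounded on bounded sets, vanishes on the imaginary axis, and tends to $\pi/2$ at every point of $(0,1]$.
- **(G3)** $|g(w)-w|\le1/|w|$ for $|w|>1$.

For (G3), integrate the binomial series of $g'$ and use that $g$ is odd. This gives $g(w)=w+\sum_{k\ge1}c_kw^{1-2k}$ with $c_k>0$, and $\sum c_k=\pi/2-1<1$ by (G1).

### Lemma 1

Since $|I|\le N\le M$, no truncation occurs. By (2), $F=u$, so $R=1-u^2\le1$. ∎

### Lemma 2

Put

$$a\equiv1-2\eta,\qquad a'\equiv1-\eta,\qquad B\equiv a/\sqrt\eta>2,\qquad V\equiv\frac{\kappa a^2}{2(1+\eta)}.$$

Let $\mathcal Q$ be the set of densities of the variables

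$$W=\frac1M\sum_{i\le N}b_i\xi_i+\sqrt{\eta/\kappa}\,Z,\qquad b\in[-1,1]^N .$$

Each $q\in\mathcal Q$ is even and entire, and $t\equiv\kappa\operatorname{Var}W\in[\eta,1+\eta]$. All error terms below are uniform in $q$.

**Step 1: A bound in the complex plane.** I claim that

$$|q(x)|\le\exp\Big\{-\frac{\kappa\operatorname{Re}(x^2)}{2(1+\eta)}+o(\kappa)\Big\}\qquad\text{if }|x|\le B,\ \operatorname{Re}(x^2)\ge0.\tag{3}$$

For $\zeta=\zeta_1+i\zeta_2$, let

$$m(\zeta)\equiv\mathbb Ee^{\kappa\zeta W}=e^{\kappa\eta\zeta^2/2}\prod_{i\le N}\cosh(b_i\zeta/\lambda).$$

On bounded sets of $\zeta$, Taylor expansion gives

$$\log|m(\zeta)|=\kappa t(\zeta_1^2-\zeta_2^2)/2+O(N/\lambda^4),$$

and $N/\lambda^4=o(\kappa)$. For all $\zeta$, the inequality $|\cosh w|\le e^{(\operatorname{Re}w)^2/2}$ gives

$$\log|m(\zeta)|\le\kappa(t\zeta_1^2-\eta\zeta_2^2)/2 .$$

By Fourier inversion and analytic continuation, for every real $\zeta_1$ and complex $x=x_1+ix_2$,

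$$q(x)=\frac\kappa{2\pi}\int_{\mathbb R}e^{-\kappa\zeta x}m(\zeta)\,d\zeta_2 .$$

Choose $\zeta_1=x_1/t$. Where $|\zeta_2|\le4B/\eta$, the log modulus of the integrand is

$$\kappa\Big(-\frac{x_1^2}{2t}+\zeta_2x_2-\frac{t\zeta_2^2}2\Big)+o(\kappa)\le-\frac{\kappa(x_1^2-x_2^2)}{2t}+o(\kappa).$$

Elsewhere it is at most $-\kappa x_1^2/(2t)-\kappa\eta\zeta_2^2/4$. Integration and $t\le1+\eta$ yield (3).

**Step 2: Extrapolation.** This step is a two-constants argument, of the kind used in stable analytic extrapolation (e.g., Batenkov, Demanet, and Mhaskar 2018).

Let $\mathcal H$ be the convex hull of $\mathcal Q\cup(-\mathcal Q)$. Every $\psi\in\mathcal H$ satisfies (3). Write $\|\cdot\|$ for the supremum norm on $[0,a]$. On the half-disc $\{\operatorname{Re}w>0,\ |w|<1/\eta\}$ with the slit $(0,1]$ removed, consider

$$h(w)\equiv\log|\psi(a\sqrt w)|+V\big(\operatorname{Re}g(w)-\pi/2\big).$$

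This function is subharmonic and bounded above. By (G2), its upper limit on the slit is at most $\log\|\psi\|$.

By (3), $\log|\psi(a\sqrt w)|\le-V\operatorname{Re}w+o(\kappa)$. So by (G2) and (G3), on the rest of the boundary except $w=0$, the upper limit of $h$ is at most

$$\log\tau\equiv-(\pi/2-\eta)V+o(\kappa).$$

Here the error term can be taken nonnegative and independent of $\psi$. This $\tau$ has the form stated in the lemma.

Let $A\equiv\max\{\|\psi\|,\tau\}$. The maximum principle gives $h\le\log A$. By (G1),

$$|\psi(x)|\le\theta A\quad\text{for }a'\le x\le B,\qquad\theta\equiv\exp\big\{-V\big(g(a'^2/a^2)-\pi/2\big)\big\}.$$

The number $\theta$ is exponentially small in $\kappa$. Once $\theta\le1/2$, we have $A\le\|\psi-\psi(a')\|+A/2+\tau$, that is,

$$A\le2\|\psi-\psi(a')\|+2\tau .$$

Since $W$ is sub-Gaussian with variance proxy $(1+\eta)/\kappa$, we also have $\int_B^\infty|\psi|\le e^{-V/\eta}\le\tau$. Put $r\equiv2B\theta$, which is eventually below $\eta$. Then

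$$\int_1^\infty\psi\ \le\ B\theta A+\tau\ \le\ r\,\|\psi-\psi(a')\|+2\tau\qquad\text{for all }\psi\in\mathcal H.\tag{4}$$

**Step 3: Choice of $\rho$.** The signed measures on $[0,a]$ of total variation at most $r$ form a convex, weak* compact set. By (4),

$$\sup_{\psi\in\mathcal H}\ \min_\rho\ \Big\{\int_1^\infty\psi-\int\big(\psi(z)-\psi(a')\big)\,d\rho(z)\Big\}\le2\tau .$$

The minimax theorem and the symmetry of $\mathcal H$ provide a single $\rho$ such that

$$\Big|\int_1^\infty q-\int\big(q(z)-q(a')\big)\,d\rho(z)\Big|\le2\tau\qquad\text{for all }q\in\mathcal Q.\tag{5}$$

**Step 4: Regret.** Fix a state, and let $W$ and $q$ correspond to its vector $b$. By (2), $F(y)=f(u(y))$, where $f(v)\equiv\mathbb E\phi(v+W)$ is smooth and odd. It suffices to consider $u\ge0$. Differentiation gives

$$f'(0)=1-2\int_1^\infty q+2\int\big(q(z)-q(a')\big)\,d\rho(z),$$

so $|f'(0)-1|\le4\tau$ by (5).

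The clipped part of $\phi$ contributes $q(1+v)-q(1-v)$ to $f''(v)$. By (3), this is $o(1)$ for $|v|\le1/2$. The remainder of $\phi$ is bounded by $r$, so it contributes at most $r\int|q''|\le2r\kappa/\eta=o(1)$. There are now three cases.

- If $u\le1/2$, then eventually $|F-u|\le4\tau u+u^2/3$. By (1), $R\le1-u^2+\frac32|F-u|\le1+6\tau u-u^2/2$.
- If $1/2<u\le2$, then $(1-u)(1+F)\le1$. Also $|F-\operatorname{clip}(u)|\le\mathbb E|W|+r=o(1)$, so $(1+u)(1-F)\le3/4+o(1)$.
- If $u>2$, then $(1-u)(1+F)\le0$. Since $\phi=1$ on $[1,\infty)$, Chebyshev's inequality gives $1-F\le2\operatorname{Var}W/(u-1)^2$. Hence $(1+u)(1-F)\le6\operatorname{Var}W=o(1)$. ∎

### Lemma 3

Fix a procedure and let $X$ be its excess. By (1),

$$|F-u|\le\frac{X+u^2}{1-|u|}\qquad\text{whenever }|u|<1.\tag{6}$$

**Step 1: Separability.** Fix the seed and the outcomes of all volunteers other than $i$. Whether $i$ is enrolled, and with which treatment, is then determined. The final decision therefore depends on at most one of $y_{i0}$ and $y_{i1}$. Averaging over the seed shows that, with the other outcomes fixed,

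$$F=f_0(y_{i0})+f_1(y_{i1})\tag{7}$$

for some functions $f_0,f_1$. In particular, the average of $F$ over the pairs $(0,0)$ and $(1,1)$ equals its average over $(0,1)$ and $(1,0)$.

**Step 2: Symmetrization.** The priors in this step are those of Hull (2026) and Sudijono et al. (2026). Take integers $d$ and $j\ge0$ with $|d|+j\le N$ and $d+j\equiv N\pmod2$. The prior $\Pi_{d,j}$ splits the volunteers uniformly at random into three groups:

- $(N-j+d)/2$ volunteers have outcomes $(0,1)$;
- $(N-j-d)/2$ volunteers have outcomes $(1,0)$;
- $j$ volunteers have $(0,0)$ or $(1,1)$, according to independent fair coins.

Under this prior, $u=d/M$ with certainty.

Let $\varphi_0(k)\equiv\int F\,d\Pi_{k,0}$, and let $\varphi$ be the odd part of $\varphi_0$, so that $|\varphi|\le1$. By step 1, each member of the third group can in turn be given $(0,1)$ or $(1,0)$ by a fair coin without changing the mean of $F$. The resulting prior is exchangeable, so $\int F\,d\Pi_{d,j}=\mathbb E\varphi_0(d+S_j)$. Consequently,

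$$\mathbb E\varphi(d+S_j)=\frac12\Big(\int F\,d\Pi_{d,j}-\int F\,d\Pi_{-d,j}\Big).\tag{8}$$

**Step 3: Part (i).** It suffices to find some $v\in[\beta/16,\beta/4]$ such that

$$\beta\le\frac{X+v^2}{v(1-v)},\tag{9}$$

because then $X\ge v(\beta-2v)\ge\beta^2/32$. Put $h\equiv M\beta/4$.

*Case $h\ge1$.* Let $d\equiv\lfloor h\rfloor$ and $v\equiv d/M\in[\beta/8,\beta/4]$. On the support of $S_{N-d+1}$, define

$$\tilde\varphi(k)\equiv\frac1d\sum_{i=0}^{d-1}\varphi(k+d-1-2i).$$

This function is odd and bounded by 1. Moreover,

$$\tilde\varphi(k+1)-\tilde\varphi(k-1)=\frac{\varphi(k+d)-\varphi(k-d)}{d}.$$

Setting $k=S_j$ and taking expectations gives $\mathbb E\tilde\varphi(1+S_j)=\mathbb E\varphi(d+S_j)/d$. By (6) and (8), $\varepsilon(N-d+1,M)$ is at most the right side of (9). So (9) holds.

*Case $h<1$.* Choose points $0=z_0<\dots<z_\ell=1$ of $\mathcal Y_L$ with all gaps in $[h/4,h]$. If $L=\infty$, take $\lceil1/h\rceil$ equal gaps. If $L$ is finite, then $n\equiv\lfloor hL\rfloor$ satisfies $1\le n<L$. Splitting $L$ into $\lceil L/n\rceil$ integer parts, as equal as possible, gives parts in $[n/2,n]$, which suffices.

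Put $v_k\equiv(z_k-z_{k-1})/M\in[\beta/16,\beta/4]$.

The priors $\Pi_{1,j}$ and $\Pi_{-1,j}$ can be coupled so that they differ in only one volunteer, who has $(0,1)$ under the first and $(1,0)$ under the second. The other volunteers have total effect zero. Fix their outcomes, and let $D(z,z')$ be the value of $F-u$ when the distinguished volunteer has outcomes $(z,z')$.

By (7), $D$ is a function of $z$ plus a function of $z'$. Therefore

$$D(0,1)-D(1,0)=\sum_{k=1}^\ell\big(D(z_{k-1},z_k)-D(z_k,z_{k-1})\big).$$

The two states in the $k$th term have $u=\pm v_k$. Apply (6) to them, average over the coupling, and use (8). This yields

$$\big|M\,\mathbb E\varphi(1+S_j)-1\big|\le\sum_{k=1}^\ell Mv_k\cdot\frac{X+v_k^2}{v_k(1-v_k)}$$

for every admissible $j$. The weights $Mv_k$ sum to one and $\varepsilon(N,M)\ge\beta$. Hence (9) holds for some $v_k$.

**Step 4: Part (ii).** By (1), $F\ge(1-MX)/(M+1)$ when $u=1/M$. The same bound holds for $-F$ when $u=-1/M$. By (8),

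$$\frac{1-MX}{M+1}\le\mathbb E\varphi(1+S_{N-1})=\frac{\mathbb E[S_N\varphi(S_N)]}N\le\frac1{\sqrt N}.$$

Rearranging gives the claim. ∎

### Lemma 4

Let $\varphi$ attain $\varepsilon=\varepsilon(N,M)$, and put $H(k)\equiv k-M\varphi(k)$. Then $H$ is odd, and $|\mathbb EH(1+S_j)|\le\varepsilon$ for all admissible $j$.

**Part (i).** Choose $k\in\{M+1,M+2\}$ with the parity of $N$. Then $k\le N$ and $H(k)\ge1$.

Let $\sum_ja_jz^j$ be the Chebyshev polynomial of the second kind of degree $k-1$. It contains only powers with the parity of $k-1$. Its three-term recurrence gives $\sum_j|a_j|\le(1+\sqrt2)^{k-1}$. For all $\theta$,

$$\sin k\theta=\sum_ja_j\sin\theta\cos^j\theta=\sum_ja_j\,\mathbb E\sin\big(\theta(1+S_j)\big).$$

The functions $x\mapsto\sin\theta x$ span the odd functions on the support of $S_N$. Hence $H(k)=\sum_ja_j\mathbb EH(1+S_j)$, and so $1\le\varepsilon(1+\sqrt2)^{M+1}$.

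**Part (ii), step 1: A mixture identity.** Fix $\sigma\ge0$. Interpolate $e^{-\sigma w}$ at the nodes $w_i\equiv(N-2i)^2$, $0\le i<N/2$. Newton's formula says that, at every node $w$,

$$e^{-\sigma w}=\sum_{0\le r<N/2}c_r\prod_{i<r}(w_i-w),$$

where $c_r$ is $(-1)^r$ times the $r$th divided difference. The mean value theorem for divided differences shows that $c_r\ge0$. Next, observe that

$$\Pr(S_{n-2}=k)=\frac{n^2-k^2}{n(n-1)}\Pr(S_n=k).$$

It follows that there are $c_r'\ge0$ with

$$e^{-\sigma k^2}\Pr(S_N=k)=\sum_rc_r'\Pr(S_{N-2r}=k)\qquad\text{for all }k\ne0 .$$

Multiply by $kH(k)$, sum over $k$, and use $\mathbb E[S_nH(S_n)]=n\,\mathbb EH(1+S_{n-1})$. This gives

$$\mathbb E\big[S_NH(S_N)e^{-\sigma S_N^2}\big]=\sum_rc_r'(N-2r)\,\mathbb EH(1+S_{N-2r-1}).$$

Replacing $H$ by the identity function shows that $\sum_rc'_r(N-2r)\le N$. So the left side is at most $\varepsilon N$ in absolute value, for every $\sigma\ge0$.

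Let $Q\equiv S_N^2/M^2$. Suppose that $\Lambda$ is nonnegative and is the Laplace transform of a signed measure on $[0,\infty)$ of total variation at most 1. Integrate the preceding bound against that measure, and use $S_NH(S_N)\ge S_N^2-M|S_N|$. The result is

$$\varepsilon\ge\kappa\,\mathbb E\big[(Q-\sqrt Q)\,\Lambda(Q)\big].\tag{10}$$

**Step 2: A test function.** Fix $\eta>0$, let $\nu\equiv(1+\eta)\kappa/4$, and define

$$K(x)\equiv\int_0^\infty e^{-x\cosh t}\cos(\nu t)\,dt,\qquad\Lambda(z)\equiv\big(e^{\nu z}K(1+\nu z)\big)^2 .$$

The function $e^{\nu z}K(1+\nu z)$ is the Laplace transform of a measure of total variation at most $\int_0^\infty e^{-\cosh t}dt<1$. By convolution, so is its square. Thus $\Lambda$ is admissible in (10).

The function $K$ is the Bessel function $K_{i\nu}$. I need two classical estimates for it and include their derivation. Shifting the contour gives, for $0\le\theta<\pi/2$,

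$$K(x)=\frac{e^{-\nu\theta}}2\int_{\mathbb R}\exp\big\{-x\cos\theta\cosh t+i(\nu t-x\sin\theta\sinh t)\big\}\,dt .$$

Since $\theta$ can be taken arbitrarily close to $\pi/2$,

$$\sup_{x\ge1}|K(x)|\le e^{-\pi\nu/2+o(\nu)}.\tag{11}$$

For $x=\nu z$ with $z>1$, take $\sin\theta=1/z$ and substitute $t=s/\sqrt\nu$. Dominated convergence gives

$$K(\nu z)\sim\Big(\frac{\pi}{2\nu\sqrt{z^2-1}}\Big)^{1/2}e^{-\nu g(z)},\tag{12}$$

uniformly on compact subsets of $(1,\infty)$.

**Step 3: Evaluation.** The integrand in (10) is negative only where $Q<1$. Hoeffding's inequality gives $\Pr(Q>z)\le2e^{-\kappa z/2}$, so

$$\mathbb E\big[e^{2\nu Q}\,\mathbb I\{Q<1\}\big]\le1+4\nu\int_0^1e^{\eta\kappa z/2}\,dz .$$

By (11), the negative contribution to (10) is, in absolute value, at most

$$\exp\{\eta\kappa/2-\pi\nu+o(\kappa)\}.$$

Now fix $s>0$. By moderate deviations, the event $1+s\le Q\le1+2s$ has probability $\exp\{-(1+s)\kappa/2+o(\kappa)\}$. By (12) and (G1), this event contributes at least

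$$\exp\{\eta\kappa(1+s)/2-2\nu g(1+2s)+o(\kappa)\}.$$

Up to $o(\kappa)$, the second exponent exceeds the first by

$$\frac\kappa2\Big[\eta s-(1+\eta)\big(g(1+2s)-\pi/2\big)\Big].$$

Because $g'(1+)=0$, the bracket is positive for small $s$. The positive contribution then dominates, and eventually $\varepsilon\ge e^{-\pi\nu}=e^{-(1+\eta)\pi\kappa/4}$. Since $\eta$ was arbitrary, part (ii) follows.

**Part (iii).** The quantity $\varepsilon(N,M)$ is nonincreasing in $M$, because $\varphi$ can be replaced by $(M/M')\varphi$ when $M'>M$. By part (ii), there is a $C_0$ such that $\varepsilon\ge e^{-\kappa}$ whenever $\lambda,\kappa\ge C_0$.

Let $C\ge C_0$ bound $\kappa$ along the sequence, and put $M'\equiv\lceil\sqrt{CN}\rceil\ge M$. For large $N$, we get $\varepsilon(N,M)\ge\varepsilon(N,M')\ge e^{-C-1}$. ∎

### Theorem 5

Lemma 1 covers $p\le1/2$. If $p>1/2$, let $\beta\equiv(1+\sqrt2)^{-M-1}$. Then $M\beta/4<1$, so lemmas 3(i) and 4(i) give $X_\infty\ge\beta^2/32\ge6^{-M}/200$. ∎

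### Theorem 6

By lemma 2, the corrected rule has excess at most $18\tau^2$. If $L$ is finite, then $u$ is a multiple of $1/(LM)$, so the excess is zero once $12\tau\le1/(LM)$.

Let $\eta\to0$ sufficiently slowly along the sequence, so that $\tau=\exp\{-(\pi/4-o(1))\kappa\}$. This proves part (ii) and the upper bound in part (i). The construction does not involve $L$.

For the lower bound, take any $c>\pi/4$ with $c\cdot\limsup\kappa/\log(LM)<1$, and put $\beta\equiv e^{-c\kappa}$. Since $M=\kappa\lambda\to\infty$, eventually $\beta\ge4/(LM)$. Since $M/N\to0$, lemma 4(ii) shows that eventually $\varepsilon(N',M)\ge\beta$ for all $N-M\le N'\le N$. Lemma 3(i) gives $X_L\ge e^{-2c\kappa}/32$. Now let $c\downarrow\pi/4$. ∎

### Proposition 7

After passing to a subsequence, either $M$ is constant or $M\to\infty$. In the first case, apply lemma 3(ii).

In the second case, $M=O(\sqrt N)$. Lemma 4(iii) therefore supplies a constant $\beta\in(0,1]$ such that eventually $\varepsilon(N',M)\ge\beta$ for all $N-M\le N'\le N$. Eventually $\beta\ge4/M$ as well, and lemma 3(i) applies. ∎

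### Corollary 8

It suffices to show that each implication holds eventually along any sequence with $\lambda\to\infty$. Note that $\log(LM)=\log(L\lambda)+\log\kappa$.

If $\kappa\ge(1+\gamma)(4/\pi)\log(L\lambda)$, then $\kappa\to\infty$ and theorem 6(ii) applies.

If $\kappa\le(1-\gamma)(4/\pi)\log(L\lambda)$, then every subsequence has a further subsequence on which $\kappa$ is bounded or diverges. Proposition 7 gives $X_L>0$ eventually in the first case, and theorem 6(i) does so in the second. ∎

### Proposition 9

Let $\alpha$ be the weight on $\delta_1$. Choose $d\in\{1,2\}$ with the parity of $N$, and put $u\equiv d/M$.

First give $(N+d)/2$ volunteers the outcomes $(0,1)$ and the rest $(1,0)$. Then $I=d$ with certainty, and $F-u=\alpha(1-u)$. By (1), the excess is at least $\alpha(1-u)^2-u^2$. Setting $\alpha=1$ proves part (i).

For part (ii), proposition 7 implies $\kappa\to\infty$, and hence $M\to\infty$. The preceding bound then forces $\alpha=O(u^2)$.

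Now give $d$ volunteers the outcomes $(0,1)$ and the rest $(1,1)$. Then $I=d+S_{N-d}$, and

$$0\le\mathbb E\operatorname{clip}(I/M)=\int_0^u\Pr\big(|t+S_{N-d}/M|<1\big)\,dt\le u-u\Pr(S_{N-d}\ge M).$$

Hence $u-F\ge u\Pr(S_{N-d}\ge M)-\alpha$. Zero excess requires $u-F\le u^2$, so $\Pr(S_{N-d}\ge M)=O(1/M)$. Moderate deviations give $\kappa\ge(2-o(1))\log M\ge(2-o(1))\log\lambda$. ∎
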